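# On the Hardness of Approximate Learning by Threshold Circuits: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the hardness results of DasGupta and Hammer for approximate training of feedforward threshold circuits.

First, we treat their main theorem: for circuits with $k$ hidden nodes, approximating the *success ratio* with relative error below $c/k^3$ is NP-hard, even on loadable training sets of size between $k^{3.5}$ and $k^4$. We prove this in about a page, with the larger bound $1/k^2$ and without repeated examples. The only result quoted in the proof is the NP-completeness of 3-colorability.

Next, we treat the *failure ratio* of multi-layered circuits with zero input biases. We recover both of their bounds, and we obtain NP-hardness within $N^{1-\epsilon}$, where $N$ is the input size, whenever the first layer has at least two nodes.

## 1 Introduction

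Training a feedforward circuit means choosing its weights so that it reproduces a set of labeled examples. Blum and Rivest [4] showed that doing so exactly is NP-hard for threshold circuits with two hidden nodes. In practice one tolerates some errors, and one chooses the size of the circuit to suit the amount of data. The main theorem of DasGupta and Hammer [5, Theorem 3] says that the problem stays hard under both concessions.

Several other results are close to this one. Hammer [8] proved exact training hard for multi-layered threshold circuits. Kuhlmann [10] did so for very general output units and a growing number of hidden nodes. Bartlett and Ben-David [2] proved approximate training hard on loadable data for a fixed number $k$ of hidden nodes, without a bound on the sample size. Their error bound is $c/k^3$ in the conference version and, as we recall it, $c/k^2$ in the journal version. Froese and Hertrich [6] proved hardness in input dimension two for networks with a linear output node. The failure ratio of a single node was studied in [1, 9].

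The obstacle in a reduction from coloring is that the learner also chooses the output node. The proof in [5] forces this node to compute a conjunction. It does so with a planar configuration of $3k$ pairs of nearby points, whose analysis uses a perturbation bound of Megiddo. This configuration is then built into a weighted L-reduction from MAX-3-cut, whose inapproximability rests on the PCP theorem.

We put $k+1$ alternately labeled points on each coordinate axis instead. Counting shows that exactly one hidden node changes its value between consecutive points. The first node to change on an axis is the color of that axis. No auxiliary configuration, perturbation or normal form for the output node is needed. The training set has at most $k^2$ points, so taking $k^2$ copies gives both the required size and the approximation gap. This removes the L-reduction and the PCP theorem as well.

Some ingredients are borrowed. The encoding of a coloring problem by the origin, the unit vectors and one point per edge comes from [4]. Alternating labels on a line are a classical way to bound the number of hidden nodes from below (e.g., see [12]). Using up all nodes along a line, and reading off the signs of their output weights, also occurs in [6], inside more elaborate gadgets. Creating a gap by copying examples is folklore. Our contribution is the reduction of Theorem 2 and its variant in Theorem 5. We know [10] only from its abstract and cannot exclude an overlap with its constructions.

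Section 3 contains the whole proof of the main theorem. Section 4 is a supplement which proves Theorems 8 and 10 of [5]. The results of [5] on sigmoidal and semilinear activations are not treated.

## 2 The Model and Notation

Let $H(t)=1$ for $t\ge 0$ and $H(t)=0$ otherwise. A *threshold node* with weights $\boldsymbol w$ and bias $b$ maps $\boldsymbol x$ to $H(\boldsymbol w\cdot\boldsymbol x+b)$. Its *activation* is $\boldsymbol w\cdot\boldsymbol x+b$, and it *fires* if its value is $1$. A circuit with *architecture* $(n,n_1,\dots,n_h)$, where $n_h=1$, has $n$ real inputs and $n_i$ threshold nodes in layer $i$. The first layer reads the inputs, and each later node reads the whole preceding layer.

A *training set* $P$ is a finite list of examples $(\boldsymbol x;y)\in\mathbb Q^n\times\{0,1\}$. A circuit *loads* $P$ if it outputs $y$ on $\boldsymbol x$ for every example. We use two objective functions.

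**Success ratio:** $m_L$ is the fraction of examples classified correctly. If $m^*$ is its maximum over all weights, the *relative error* is $(m^*-m_L)/m^*$. For a loadable set this is the fraction of misclassified examples.

**Failure ratio:** $m_f$ is the number of misclassified examples divided by the least possible number, denoted $\mathrm{opt}$. It is considered only when $\mathrm{opt}>0$.

We write $\boldsymbol e_v$ for the unit vector of coordinate $v$, and $\boldsymbol e_S=\sum_{v\in S}\boldsymbol e_v$.

## 3 Approximating the Success Ratio $m_L$

We reduce from exact coloring. Hypergraphs will be needed only in Section 4.

**Definition 1.** *A graph, or a hypergraph with edges of size at least two, is $q$-colorable if its vertices can be colored with at most $q$ colors so that no edge is monochromatic.*

**Theorem 1.** (see [7]) *For each fixed $q\ge3$, $q$-colorability of graphs is NP-complete. So is 2-colorability of hypergraphs.*

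The only geometric fact we use is that the value of a first-layer node is monotone along every line. In particular, a node with the same value at two points has that value on the segment between them.

**Lemma 1.** *Suppose a circuit has $k$ nodes in its first layer, and its output alternates along $k+1$ successive points of a line. Then each of the $k$ steps between these points changes exactly one first-layer node, and each such node changes in exactly one step.*

*Proof.* Each of the $k$ steps changes at least one node. Each of the $k$ nodes changes at most once. □

Given a graph $G=(V,E)$ with $V\neq\emptyset$ and a number $k$, let $P(G,k)$ consist of the following examples in $\mathbb Q^V\times\{0,1\}$:

**(I)** $(\boldsymbol 0;0)$, and $(j\boldsymbol e_v;\ j \bmod 2)$ for $v\in V$ and $j=1,\dots,k$;

**(II)** $\big(\tfrac12(\boldsymbol e_u+\boldsymbol e_v);\ 0\big)$ for each edge $\{u,v\}\in E$.

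**Theorem 2.** *Let $k=2q$. Some $(|V|,k,1)$-circuit loads $P(G,k)$ if and only if $G$ is $q$-colorable.*

*Proof.* Suppose a circuit loads $P(G,k)$. Lemma 1 applies to each walk $\boldsymbol 0,\boldsymbol e_v,\dots,k\boldsymbol e_v$. Color $v$ with the hidden node $\chi(v)$ that changes in the first step.

If $\chi(u)=\chi(v)$, then every hidden node has the same value at $\boldsymbol e_u$ and $\boldsymbol e_v$, hence also at their midpoint. The output at the midpoint is therefore $1$. By (II), $\{u,v\}$ is not an edge.

To count the colors, let $\delta_r$ be the change in the activation of the output node when hidden node $r$ leaves the value it has at the origin. This is plus or minus the output weight of $r$, and it does not depend on the walk. Odd steps take the output from $0$ to $1$, and even steps take it back. So on any walk, the $q$ nodes changing in odd steps have $\delta_r>0$ and the other $q$ nodes have $\delta_r<0$. Every color is thus one of the $q$ nodes with $\delta_r>0$.

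Conversely, let $\chi$ be a proper coloring with the colors $1,3,\dots,k-1$. Let $\pi_v$ be the permutation of $\{1,\dots,k\}$ that exchanges $1$ and $\chi(v)$ and fixes everything else. It preserves parity. Define the hidden nodes and the output by

$$h_r(\boldsymbol x)=H\Big(\sum_{v\in V}\frac{x_v}{\pi_v(r)}-1\Big),\qquad H\big(h_1-h_2+h_3-\dots-h_k-1\big).$$

At $j\boldsymbol e_v$, where $0\le j\le k$, the firing nodes are $\pi_v(1),\dots,\pi_v(j)$. They are alternately odd and even, starting with an odd one, so the output is $j\bmod 2$. At the midpoint of an edge $\{u,v\}$, node $r$ fires only if $1/\pi_u(r)+1/\pi_v(r)\ge2$. This would mean $\chi(u)=r=\chi(v)$. Hence no hidden node fires there, and the output is $0$. □

### 3.1 Application to Training Sets of Prescribed Size

The following statement contains Theorem 3 of [5], since $1/k^2\ge 1/k^3$.

**Theorem 3.** *Consider instances consisting of an architecture $(n,k,1)$, with $n$ and $k$ varying, and a set $P\subset\mathbb Q^n\times\{0,1\}$ of pairwise different points with $k^{3.5}\le|P|\le k^4$. It is NP-hard to approximate $m_L$ with relative error smaller than $1/k^2$, even if $P$ can be loaded without errors.*

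*Proof.* Let $G_0$ be a graph with $m\ge1$ vertices. Form $G$ by adding $3m$ vertices, each adjacent to all other old and new vertices. Put $q=3m+3$ and $k=2q=6m+6$. Then $G_0$ is 3-colorable if and only if $G$ is $q$-colorable. By Theorem 2, this holds if and only if $P_0=P(G,k)$ is loadable. Since $G$ has $4m$ vertices and at most $8m^2$ edges,

$$k^{1.5}\le 4mk\le|P_0|\le 1+4mk+8m^2\le k^2 .$$

Take $k^2$ copies of $P_0$, kept apart by one new coordinate:

$$P=\{(\boldsymbol x,t;\,y)\mid(\boldsymbol x;y)\in P_0,\ t=1,\dots,k^2\}.$$

These points are pairwise different and computable in polynomial time, and $k^{3.5}\le|P|\le k^4$.

If $G_0$ is 3-colorable, then $P$ is loaded by a circuit that ignores $t$. Conversely, suppose a circuit has $m_L>1-1/k^2$. It makes fewer than $|P|/k^2\le k^2$ errors, so it makes none on some copy $t$. Absorbing this value of $t$ into the biases gives a circuit that loads $P_0$. Hence $G_0$ is 3-colorable.

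An approximation algorithm for loadable instances would therefore decide 3-colorability. Run it on $P$ for its polynomial time bound, and accept exactly when it returns a circuit with $m_L>1-1/k^2$. □

## 4 Approximating the Failure Ratio $m_f$

In this section the layer sizes $n_1,\dots,n_h$ are arbitrary but fixed, and the input dimension varies. As in [5], examples may be repeated. Parts (a) and (b) below are Theorems 8 and 10 of [5].

**Theorem 4.** *Let the biases of the first layer be fixed to $0$, let $N$ denote the input size, and let $c>1$ and $0<\epsilon<0.5$. On instances with $\mathrm{opt}>0$ the following holds.*

**(a)** *Approximating $m_f$ within $c$ is NP-hard.*

**(b)** *If $m_f$ can be approximated within $2^{\log^{0.5-\epsilon}N}$ in polynomial time, then $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{poly}(\log n)})$.*

**(c)** *If $n_1\ge2$, approximating $m_f$ within $N^{1-\epsilon}$ is NP-hard.*

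We distinguish two cases according to the size of the first layer.

**At Least Two Nodes in the First Layer.** Put $k=n_1$. To include $k=2$, we shift the walks of Section 3 back by one step. Let $J=\{-1,1,2,\dots,k-1\}$. For a hypergraph $G=(V,E)$, let $P'(G)$ consist of

**(I')** $(\boldsymbol 0;0)$, and $(j\boldsymbol e_v;\ j\bmod2)$ for $v\in V$ and $j\in J$;

**(II')** $(\boldsymbol e_S/|S|;\ 0)$ for each $S\in E$.

**Theorem 5.** *Let $k=n_1\ge2$ and allow arbitrary biases. There is a number $q\ge2$, depending only on the layer sizes, such that $P'(G)$ is loadable if and only if $G$ is $q$-colorable.*

*Proof.* The output of a circuit is $g(T)$, where $T\subseteq\{1,\dots,k\}$ is the set of firing first-layer nodes and $g$ is computed by the later layers. Consider pairs $(g,Z)$ consisting of such a function and a set $Z$ with $g(Z)=0$. Call a bijection $\pi:\{1,\dots,k\}\to J$ a *schedule* for $(g,Z)$ if

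$$g\big(Z\,\triangle\,\{r\mid j/\pi(r)\ge1\}\big)=j\bmod2\qquad\text{for all }j\in J,$$

where $\triangle$ is the symmetric difference. Call $\pi^{-1}(1)$ its *leader*. Let $q$ be the largest number of different leaders that occur for one pair $(g,Z)$.

To see that $q\ge2$, fix any bijection $\pi$. Let $Z=\emptyset$ and $g(T)=H\big(\sum_{r\in T}(-1)^{\pi(r)+1}-1\big)$. One node of the second layer can compute $g$, and further layers can pass its value on. Then $\pi$ is a schedule. Exchanging its values $1$ and $-1$ gives a schedule with another leader.

Suppose a circuit loads $P'(G)$. Let $g$ be the function of its later layers and $Z$ its firing set at the origin. Apply Lemma 1 to $-\boldsymbol e_v,\boldsymbol 0,\dots,(k-1)\boldsymbol e_v$. Let $\pi_v(r)\boldsymbol e_v$ be the endpoint farther from the origin of the step in which node $r$ changes. The firing set at $j\boldsymbol e_v$ is then $Z\triangle\{r\mid j/\pi_v(r)\ge1\}$, so $\pi_v$ is a schedule.

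Color $v$ with the leader of $\pi_v$. This uses at most $q$ colors. If all vertices of an edge $S$ had color $r$, the firing set would be $Z\triangle\{r\}$ at every $\boldsymbol e_v$ with $v\in S$, and by convexity also at $\boldsymbol e_S/|S|$. The output there would be $1$, contrary to (II').

Conversely, take a pair $(g,Z)$ with $q$ leaders, and color $G$ properly with these leaders. For each $v$ choose a schedule $\pi_v$ led by the color of $v$, and put $\ell_r(\boldsymbol x)=\sum_v x_v/\pi_v(r)$. Let node $r$ compute $H(\ell_r-1)$ if $r\notin Z$, and $H(1-\eta-\ell_r)$ if $r\in Z$. Let the later layers compute $g$.

For small enough $\eta>0$, the firing set at each of the finitely many examples is $Z\triangle\{r\mid\ell_r(\boldsymbol x)\ge1\}$. So (I') is classified correctly. Moreover, $\ell_r(\boldsymbol e_S/|S|)\ge1$ would require $\pi_v(r)=1$ for all $v\in S$, making $S$ monochromatic. The output on (II') is therefore $g(Z)=0$. □

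*Proof of Theorem 4 for $n_1\ge2$.* By Theorems 1 and 5, deciding whether $P'(G)$ is loadable is NP-hard. Append a coordinate $1$ to every point, so that its weights replace the first-layer biases. Take $M$ copies of each example. Add one copy each of $(\boldsymbol 0;0)$ and $(\boldsymbol 0;1)$, exactly one of which is misclassified by any circuit. Then $\mathrm{opt}=1$ if $P'(G)$ is loadable, and $\mathrm{opt}\ge M+1$ otherwise.

Let $s$ be the size of this instance for $M=1$, and choose $M=s^{\lceil1/\epsilon\rceil}$. The size becomes $N\le sM\le M^{1+\epsilon}$, so $N^{1-\epsilon}\le M$. An approximation within $N^{1-\epsilon}$ thus makes at most $M$ errors exactly when $P'(G)$ is loadable. This proves (c). Parts (a) and (b) follow because their factors are smaller for large $N$. □

**One Node in the First Layer.** This is essentially the single-node case of Arora et al. [1]. For completeness we give a condensed form of the covering reductions of [1, 9]. It starts from the same two published results as [5].

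**Definition 2 (Label Cover).** *An instance consists of a bipartite graph $(V,W,E)$ with $E\ne\emptyset$, label sets $B$ and $D$, and a relation $\Pi\subseteq E\times B\times D$. A total cover assigns sets $B_v\subseteq B$ to all $v\in V$ and $D_w\subseteq D$ to all $w\in W$, subject to the following for each edge $e=(v,w)$: the set $D_w$ is nonempty, and every $d\in D_w$ has some $b\in B_v$ with $(e,b,d)\in\Pi$. Its cost is $\sum_v|B_v|$.*

**Theorem 6.** **(i)** [3] *For every $c>1$ it is NP-hard to distinguish, given a set system and an integer $K\ge1$, whether its points can be covered by at most $K$ sets or every cover needs more than $cK$ sets.*

**(ii)** [1, 11] *For every $\epsilon>0$ there is a quasipolynomial time reduction from SAT to label cover with the following property, where $N_0$ is the size of the instance produced. Satisfiable formulas yield a total cover of cost $|V|$. For unsatisfiable formulas, every total cover costs at least $2^{\log^{0.5-\epsilon}N_0}|V|$.*

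*Proof of Theorem 4 for $n_1=1$.* Both problems have the following form. Given finite sets $X_0\subseteq X$, minimize $|T\cap X_0|$ over all $T\subseteq X$ that satisfy a nonempty list of *demands* "$T$ meets $S$" and a list of *implications* "if $y\in T$, then $T$ meets $S$".

- For set cover, $X=X_0$ is the family of sets, and each point demands one of the sets containing it.
- For label cover, $X$ is the disjoint union of $X_0=V\times B$ and $W\times D$. Each edge $e=(v,w)$ gives the demand $S=\{w\}\times D$. For each $d\in D$ it also gives the implication with $y=(w,d)$ and $S=\{(v,b)\mid(e,b,d)\in\Pi\}$.

Feasibility can be tested in polynomial time: start with $T=X$, repeatedly delete any $y$ that violates an implication, and then check the demands. Infeasible instances can be rejected at once. So assume feasibility, and let $\tau$ be the minimum cost. In both problems $1\le\tau\le|X|$.

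Form a training set in $\mathbb Q^X\times\{0,1\}$ from

- $|X|+1$ copies each of $(\boldsymbol 0;1)$, of $(\boldsymbol e_S;0)$ for every demand, and of $(\boldsymbol e_y-\boldsymbol e_S;1)$ for every implication;
- one copy of $(\boldsymbol e_z;1)$ for every $z\in X_0$.

We claim that $\mathrm{opt}=\tau$. For a feasible $T$, the function $H(-\boldsymbol e_T\cdot\boldsymbol x)$ errs exactly at the single examples with $z\in T\cap X_0$. Hence $\mathrm{opt}\le\tau\le|X|$, and an optimal circuit is correct on all repeated examples. It is therefore nonconstant. It also agrees at the origin with its first node $H(\boldsymbol w\cdot\boldsymbol x)$, so it computes the same function as that node.

Put $T=\{z\mid w_z<0\}$. A demand gives $\boldsymbol w\cdot\boldsymbol e_S<0$, and an implication with $y\in T$ gives $\boldsymbol w\cdot\boldsymbol e_S\le w_y<0$. In either case $T$ meets $S$. So $T$ is feasible, and the circuit makes $|T\cap X_0|\ge\tau$ errors. This proves the claim.

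Part (a) now follows from Theorem 6(i). For (b), apply Theorem 6(ii) with $\epsilon/2$. The training set has size $N\le N_0^{O(1)}$, so $\log^{0.5-\epsilon}N<\log^{0.5-\epsilon/2}N_0$ for large $N_0$. The approximation algorithm would thus decide SAT in quasipolynomial time. □

## 5 Conclusion

With alternating labels on the coordinate axes, loading a threshold circuit with $2q$ hidden nodes becomes equivalent to $q$-coloring a graph. The training set is small enough that copying it proves the main theorem of [5], with relative error $1/k^2$ and pairwise different points. A variant of the construction gives failure-ratio hardness within $N^{1-\epsilon}$ for every layered architecture with at least two nodes in the first layer. Results based on probabilistically checkable proofs enter only for the failure ratio with a single first-layer node.
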